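# On the Sample Complexity of Convex Sets with Bounded Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex sets under the Gaussian distribution are usually learned by approximating them with polynomials or with polytopes. For a convex set in $\mathbb R^n$ of total influence $I$, these approaches use $n^{O(I)}$ and $n\,2^{O(I^2)}$ examples, respectively. We show that $n\,2^{O(I\log I)}$ examples suffice and that $2^{\Omega(I)}$ are necessary. For error $\varepsilon$ and sets of measure at least $1/4$, the exponent is $I/\varepsilon$ up to logarithmic factors. The upper bound follows from a Gaussian counterpart of the Fourier sparsity theorems for Boolean functions: every such set is close to a two-layer ReLU network with $2^{O(I\log I)}$ neurons, in any dimension. As a consequence, for every sample size $s\ge n^2$ we determine the best advantage for weakly learning arbitrary convex sets. It is $\min\{1,\log s/\sqrt n\}$ up to a factor $O(\log\log s)$, so the lower bound of De and Servedio is nearly tight throughout this range.

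## 1 Introduction

Convex sets have infinite VC dimension, yet they can be learned when the inputs are Gaussian. Klivans et al. (2008) showed that $n^{O(\sqrt n)}$ examples suffice for any fixed accuracy and that $2^{\Omega(\sqrt n)}$ are necessary. With fewer examples one can only hope for a small advantage over random guessing. De and Servedio (2021) obtained advantage $\Omega(1/\sqrt n)$ in polynomial time, and proved that $s$ examples cannot give more than $O(\log s/\sqrt n)$. This leaves open how the advantage actually grows with $s$.

The question leads to the total influence $I$ of a convex set (De et al., 2022), which is the rate at which its measure grows under dilation. A set whose measure grows quickly is correlated with a ball. A set whose measure grows slowly has to be learned, and so we need the sample complexity of sets with small influence.

For Boolean functions the corresponding problem is nearly solved. Friedgut's (1998) theorem approximates a function of influence $I$ by $2^{O(I^2)}$ Fourier characters, and Kelman et al. (2020) reduced this number to $2^{O(I\log I)}$. Both results count coefficients in a fixed basis. Convex sets can be rotated, so no basis is distinguished. At fixed accuracy, the available tools give either $n^{O(I)}$ examples, through low-degree polynomials (Klivans et al., 2008), or $n\,2^{O(I^2)}$, through the sparsification theorem of Nadimpalli (2026).

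In this work we count neurons instead of coefficients. We first extract from the influence the geometric estimates that we need (Lemma 3.1). Next we replace the set by one output of a soft-max whose weights have norm polynomial in $I$ (Lemmas 3.2 and 3.3). This soft-max may have very many terms. However, each of its Hermite components is an average of ridge functions, with a total weight that does not depend on the number of terms (Lemma 3.4). Sampling from these averages gives a small network, and a thresholding argument gives the dependence on the error (Lemma 3.6).

**Our contributions:** (1) Every convex set of influence $I$ is approximated, to any fixed accuracy, by a two-layer network with $2^{O(I\log I)}$ neurons (Theorem 3.7). For intersections of $k$ halfspaces this gives $k^{O(\log\log k)}$ neurons, a Gaussian counterpart of Mansour's (1995) theorem on DNF formulas (Corollary 4.2). (2) Convex sets of influence $I$ and measure at least $1/4$ can be learned, even agnostically, from $n\exp(\tilde O(I/\varepsilon))$ examples (Theorem 3.8), and $\exp(\Omega(I/\varepsilon))$ are necessary (Theorem 4.1). (3) Arbitrary convex sets can be weakly learned from $s\ge n^2$ examples with an advantage within a factor $O(\log\log s)$ of the best possible (Theorem 3.10). These are bounds on sample size; our learners are not computationally efficient.

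## 2 Background

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$ and $\varphi$ its density. In one dimension we write $\varphi_1$ for the density and $\Phi$ for the distribution function. Expectations are over $x\sim\gamma$, the norm of $L^2(\gamma)$ is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. The letters $C,c$ denote positive absolute constants that may change from line to line.

A learner receives $s$ independent examples $(x,1_K(x))$ and outputs a set $H$. Its error is $\gamma(H\triangle K)$, and its advantage is $1/2$ minus its error. The boundary of a convex set has measure zero, so we take all convex sets to be closed. Sets of measure $0$ or $1$ are trivial for our purposes and are assigned influence $0$.

### 2.1 Convex influence

Let $K$ be convex with $p=\gamma(K)\in(0,1)$. Let $m$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $K$. The total influence and the Gaussian surface area of $K$ are
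$$
I(K)=p\operatorname{tr}(\mathrm{Id}-\Sigma),\qquad \Gamma(K)=\int_{\partial K}\varphi .
$$
For symmetric $K$, the first quantity is $\sqrt2$ times the total influence of De et al. (2022). The second is always finite (Ball, 1993).

Write $K_\tau=m+\tau(K-m)$, and let $\nu$ be the outer unit normal of $K$. Then
$$
I(K)=\mathbb E\big[1_K\,(n-|x|^2)\big]+p|m|^2=\frac{d}{d\tau}\Big|_{\tau=1}\gamma(K_\tau)=\int_{\partial K}\langle x-m,\nu\rangle\,\varphi . \tag{1}
$$
Indeed, all four expressions equal $\mathbb E[1_K\,(n-\langle x,x-m\rangle)]$. For the third, differentiate $\gamma(K_\tau)=\int_K\tau^n\varphi(m+\tau(y-m))\,dy$. For the fourth, apply the divergence theorem to $(x-m)\varphi$.

Jensen's inequality gives $e^{|m|^2}\le\mathbb E[e^{\langle m,x\rangle}\mid K]\le e^{|m|^2/2}/p$. Hence
$$
|m|^2\le2\log(1/p),\qquad p|m|^2\le1. \tag{2}
$$
By (1), (2) and Cauchy–Schwarz, every convex set has $I(K)\le\sqrt n+1$.

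### 2.2 Gaussian inequalities

Let $\Pi_j$ be the orthogonal projection onto the Hermite polynomials of degree $j$. The Ornstein–Uhlenbeck operator is
$$
P_tf(x)=\mathbb E_{y\sim\gamma}f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big)=\sum_{j\ge0}e^{-tj}\,\Pi_jf(x).
$$
If $f$ is smooth with bounded derivatives, integration by parts gives
$$
\Pi_jf(x)=\frac1{j!}\big\langle\mathbb E\nabla^jf,\ \mathbf H_j(x)\big\rangle. \tag{3}
$$
Here $\mathbf H_j(x)$ is the symmetric tensor with $\langle e^{\otimes j},\mathbf H_j(x)\rangle=\mathrm{He}_j(\langle e,x\rangle)$ for unit vectors $e$, and $\mathrm{He}_j$ is the monic Hermite polynomial.

**Theorem 2.1.**

1. (Prékopa, 1973) If $A\subset\mathbb R\times\mathbb R^n$ is convex, then $\tau\mapsto\gamma\{x:(\tau,x)\in A\}$ is log-concave.
2. (Ehrhard, 1983) If $K$ is convex, then $y\mapsto\Phi^{-1}(\gamma(K-y))$ is concave.
3. (Brascamp and Lieb, 1976) A probability measure with a log-concave density relative to $\gamma$ has covariance at most $\mathrm{Id}$.
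4. (Sudakov; see Vershynin, 2018) A compact set $T\subset\mathbb R^n$ contains a $\rho$-net $U$ with $\log|U|\le C\rho^{-2}(\mathbb E\max_{v\in T}\langle v,x\rangle)^2$.
5. (Ledoux, 1994) If $K$ is convex, then $\mathbb E[1_K\,P_t1_{K^c}]\le\frac{\arccos(e^{-t})}{\sqrt{2\pi}}\,\Gamma(K)\le\sqrt{t/\pi}\;\Gamma(K)$.

### 2.3 Two-layer networks

A network with $M$ neurons is a function $g(x)=\sum_{i\le M}a_i(\langle w_i,x\rangle+b_i)_+$, and its classifier is the set $\{g\ge0\}$. Let $\mathcal A$ be the set of functions $\pm(\langle w,x\rangle+b)_+$ of norm at most one. The variation norm $\|f\|_{\mathcal A}$ is the infimum of all $\lambda>0$ such that $f/\lambda$ lies in the closed convex hull of $\mathcal A$ in $L^2(\gamma)$.

**Theorem 2.2.**

1. (Maurey; see Barron, 1993) Every $f$ is within distance $2\|f\|_{\mathcal A}/\sqrt M$ of a network with $M$ neurons.
2. (Bartlett et al., 2019) The classifiers of networks with $M$ neurons have VC dimension at most $CnM\log(2M)$.

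We also use the standard uniform convergence bound. For a class of VC dimension $d$, with probability $1-\zeta$, all empirical errors on $s$ examples are within $C\sqrt{(d+\log(1/\zeta))/s}$ of the true errors.

## 3 Learning convex sets with two-layer networks

We build the approximating network in four steps. Up to and including Theorem 3.7, $K$ is a convex set of measure $p\in(0,1)$, and $I\ge\max\{1,I(K)\}$.

**1) Geometric estimates:** Let $T=\{v:\langle v,x-m\rangle\le1\text{ for all }x\in K\}$, and let $F(x)=\sup_{v\in T}\langle v,x-m\rangle$. By the bipolar theorem, $K_\tau=\{F\le\tau\}$ for all $\tau>0$.

**Lemma 3.1.**

(a) $\Gamma(K)\le1+\sqrt{2\log(1/p)}+\sqrt{I(K)}$.

(b) If $0\le\eta\le p/I$, then $\gamma(K_{1+\eta}\setminus K)\le2\eta I$.

(c) Every $v\in T$ has $|v|\le4/p$, and $\mathbb E\max_{v\in T}\langle v,x\rangle\le9p^{-3/2}$.

*Proof.* (a) We use the argument of Nazarov (2003). By convexity, the map $(x,r)\mapsto x+r\nu(x)$, defined for $r>0$ and almost every $x\in\partial K$, does not decrease distances. Therefore
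$$
1\ge\int_{\partial K}\int_0^\infty\varphi(x+r\nu)\,dr=\int_{\partial K}\varphi(x)\int_0^\infty e^{-r\langle x,\nu\rangle-r^2/2}\,dr .
$$
Put $w=\langle x-m,\nu\rangle+|m|$. This is nonnegative and at least $\langle x,\nu\rangle$, so the inner integral is at least $1/(1+w)$ by the standard bound on the Mills ratio. Cauchy–Schwarz and (1) give
$$
\Gamma(K)^2\le\int_{\partial K}\frac{\varphi}{1+w}\int_{\partial K}(1+w)\varphi\le(1+|m|)\Gamma(K)+I(K).
$$
The claim follows from (2).

(b) The function $\tau\mapsto\gamma(K_\tau)$ is log-concave by Theorem 2.1(1). By (1), $\gamma(K_{1+\eta})\le pe^{\eta I/p}\le p+2\eta I$.

(c) Let $v\in T$ be nonzero. Conditioned on $K$, the variable $Y=\langle v,x-m\rangle$ has mean zero and is at most one, so $\mathbb E[|Y|\mid K]\le2$. Its conditional density is at most $1/(\sqrt{2\pi}\,p|v|)$, so $\mathbb E[|Y|\mid K]\ge\sqrt{2\pi}\,p|v|/4$. Hence $|v|\le R:=4/p$.

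It follows that $F$ is $R$-Lipschitz. The Gaussian Poincaré inequality gives $p(\mathbb EF-1)_+^2\le\operatorname{Var}F\le R^2$. With (2),
$$
\mathbb E\max_{v\in T}\langle v,x\rangle\le\mathbb EF+R|m|\le1+2R/\sqrt p\le9p^{-3/2}.\qquad\square
$$

**2) A soft-max with small weights:** The next lemma, and its proof by interpolation, are due to Nadimpalli (2026). We include a proof of the shifted version that we use.

**Lemma 3.2 (Sparsification).** Let $U\subset T$ be a finite $\rho$-net. There are numbers $(a_u)_{u\in U}$ such that $\tilde F(x)=\max_{u\in U}(\langle u,x\rangle+a_u)$ satisfies $\|F-\tilde F\|\le2\rho$.

*Proof.* Choose points $v_1,\dots,v_J\in T$, including all of $U$, such that $\max_j\langle v_j,x-m\rangle$ is within $\rho/2$ of $F$ in $L^2$. Let $v_j+d_j$ be a point of $U$ nearest to $v_j$, so that $|d_j|\le\rho$. Fix $B>0$ with $(\log J)/B\le\rho/4$. For $z\in[0,1]$ set
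$$
F_z(x)=\frac1B\log\sum_{j\le J}e^{B\ell_j(z,x)},\qquad\ell_j(z,x)=\langle v_j+zd_j,x\rangle+b_j(z),\qquad q_j=e^{B(\ell_j-F_z)}.
$$
Let $m_j=\mathbb E[xq_j]/\mathbb E[q_j]$, and define the offsets by
$$
b_j'(z)=-\langle d_j,m_j\rangle,\qquad b_j(0)=-\langle v_j,m\rangle .
$$
The vector $m_j$ is a smooth function of $z$ and the offsets. It equals $\mathbb E[\nabla q_j]/\mathbb E[q_j]$, so $|m_j|\le2B\max_{v\in T}|v|$. The system therefore has a solution on $[0,1]$.

Along this solution, $\partial_zF_z=\sum_jq_j\langle d_j,x-m_j\rangle$. The functions $q_j$ sum to one, and each is log-concave in $x$. Jensen's inequality and Theorem 2.1(3) give
$$
\|\partial_zF_z\|^2\le\sum_j\mathbb E\big[q_j\langle d_j,x-m_j\rangle^2\big]\le\sum_j\mathbb E[q_j]\,|d_j|^2\le\rho^2 .
$$
Thus $\|F_1-F_0\|\le\rho$. Each $F_z$ is within $\rho/4$ of $\max_j\ell_j(z,\cdot)$ pointwise. Take $\tilde F=\max_j\ell_j(1,\cdot)$, whose slopes are the points of $U$. $\square$

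**Lemma 3.3.** Let $0<\delta\le\min\{p,1/2\}$. There is a function
$$
G(x)=\Big(1+\sum_{i=1}^Ne^{\langle w_i,x\rangle+b_i}\Big)^{-1} \tag{4}
$$
with $\|1_K-G\|\le\delta$ and $\max_i|w_i|\le(I/\delta)^C$.

*Proof.* Put $\eta=\delta^2/(16I)$ and $\rho=\delta\eta/8$. By Lemma 3.1(c) and Theorem 2.1(4), $T$ has a $\rho$-net $U$ whose size $N$ satisfies $\log N\le Cp^{-3}\rho^{-2}$. Take $\tilde F$ from Lemma 3.2 and set
$$
Z=\sum_{u\in U}e^{\beta(\langle u,x\rangle+a_u-1-\eta)},\qquad\beta=\frac2\eta\log\frac{2N}\delta,\qquad G=\frac1{1+Z}.
$$
The weights have norm at most $4\beta/p\le(I/\delta)^C$.

The event $\{1<F\le1+2\eta\}$ has measure at most $\delta^2/4$ by Lemma 3.1(b). The event $\{|F-\tilde F|>\eta/2\}$ has measure at most $16\rho^2/\eta^2=\delta^2/4$. Let $x$ lie outside both events. If $x\in K$, then $\tilde F(x)\le1+\eta/2$ and $Z(x)\le\delta/2$. If $x\notin K$, then $\tilde F(x)\ge1+3\eta/2$ and $Z(x)\ge2/\delta$. In both cases $|G(x)-1_K(x)|\le\delta/2$. Hence $\|G-1_K\|^2\le\delta^2/2+\delta^2/4$. $\square$

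**3) Hermite components of a soft-max:** At fixed accuracy, the bound on $N$ above is $2^{O(I^2)}$. The following estimate does not involve $N$, and this is the source of our improvement.

**Lemma 3.4.** Let $G$ have the form (4), with $\max_i|w_i|\le W$ and arbitrary offsets. Then $\|\Pi_jG\|_{\mathcal A}\le5(2jW)^j$ for every $j\ge1$.

*Proof.* Put $w_0=0$, $b_0=0$ and $q_i=G\,e^{\langle w_i,x\rangle+b_i}$ for $0\le i\le N$. These functions sum to one, $q_0=G$, and
$$
\nabla q_i=q_i\sum_{i'=0}^Nq_{i'}(w_i-w_{i'}).
$$
By the product rule and induction on $j$, with $i_0=0$,
$$
\nabla^jG=\sum_{i_1,\dots,i_j}q_{i_0}q_{i_1}\cdots q_{i_j}\;y_1\otimes\cdots\otimes y_j,\qquad y_r=\sum_{l=0}^{r-1}(w_{i_l}-w_{i_r}).
$$
The vectors $y_r$ do not depend on $x$, and $|y_r|\le2rW$. The coefficients are nonnegative and sum to $q_0\le1$. Taking expectations, $\mathbb E\nabla^jG$ is a combination of tensors $e_1\otimes\cdots\otimes e_j$ of unit vectors, with total weight at most $j!\,(2W)^j$.

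Let $\xi_1,\dots,\xi_j$ be independent uniform signs. Since $\mathbf H_j$ is symmetric,
$$
\langle e_1\otimes\cdots\otimes e_j,\mathbf H_j\rangle=\frac1{j!}\,\mathbb E_\xi\Big[\xi_1\cdots\xi_j\Big\langle\Big(\sum_r\xi_re_r\Big)^{\otimes j},\mathbf H_j\Big\rangle\Big],
$$
and $|\sum_r\xi_re_r|\le j$. By (3) and rotation invariance,
$$
\|\Pi_jG\|_{\mathcal A}\le\frac{(2jW)^j}{j!}\,\|\mathrm{He}_j(x_1)\|_{\mathcal A}.
$$

It remains to show that $h=\mathrm{He}_j$ has variation norm at most $5\,j!$. Taylor's formula reads
$$
h(t)=h(0)+h'(0)\big(t_+-(-t)_+\big)+\int_0^\infty\big[h''(b)(t-b)_++h''(-b)(-t-b)_+\big]\,db .
$$
Moreover,
$$
\int_0^\infty\frac{\|(x_1-b)_+\|^2}{\varphi_1(b)}\,db=\int_0^\infty\!\!\int_0^\infty r^2e^{-br-r^2/2}\,dr\,db=1 .
$$
Cauchy–Schwarz now gives $\|h\|_{\mathcal A}\le|h(0)|+2|h'(0)|+\sqrt2\,\|h''\|$. Each of $|h(0)|$, $|h'(0)|$ and $\|h''\|$ is at most $j!$. $\square$

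**Lemma 3.5.** Let $0<\delta\le\min\{p,1/2\}$, let $D\ge1$ be an integer, and let $\theta_0,\dots,\theta_D\in[0,1]$. Then $\sum_{j\le D}\theta_j\Pi_j1_K$ is within distance $2\delta$ of a network with at most $(DI/\delta)^{CD}$ neurons.

*Proof.* Take $G$ from Lemma 3.3 and let $W=(I/\delta)^C$. By orthogonality, replacing $1_K$ by $G$ changes the sum by at most $\delta$. By Lemma 3.4, the new sum has variation norm at most $5(D+1)(2DW)^D$. Apply Theorem 2.2(1). $\square$

**4) Thresholding:** The function $P_t1_K$ may differ from $1_K$ by about $\sqrt t\,\Gamma(K)$ in $L^1$. The measure lost by passing to its median level set is only of second order.

**Lemma 3.6.** Let $t>0$ satisfy $\sqrt t\,\Gamma(K)\le p/16$. Put $u=P_t1_K$ and $S=\{u\ge1/2\}$. Then $S\subset e^tK$, and for $0<\kappa\le1/4$,
$$
\gamma(S)\ge p-\frac{128\,t\,\Gamma(K)^2}{p},\qquad\gamma\{\tfrac12-\kappa\le u<\tfrac12\}\le8\kappa .
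$$

*Proof.* If $e^{-t}x\notin K$, a hyperplane strictly separates this point from $K$, so $u(x)<1/2$. This proves the inclusion.

The function $h=\Phi^{-1}(u)$ is concave by Theorem 2.1(2). Hence $b(\ell)=\gamma\{h\ge\ell\}$ is log-concave by Theorem 2.1(1). Note that $b(0)=\gamma(S)$. By Theorem 2.1(5),
$$
V:=\mathbb E[u(1-u)]=\mathbb E[1_KP_{2t}1_{K^c}]\le\sqrt t\,\Gamma(K)\le p/16 .
$$
Since $1-\Phi(1)>1/7$, we have $p=\mathbb Eu\le b(1)+7V$, and so $b(1)\ge p/2$. Since $\Phi(1)(1-\Phi(1))>1/8$, we have $b(0)-b(1)\le8V$.

By log-concavity there is $\lambda\ge0$ with $b(\ell)\le b(0)e^{-\lambda\ell}$ for all $\ell$. Taking $\ell=1$ gives
$$
\lambda\le\log\frac{b(0)}{b(1)}\le\frac{16V}{p}\le1.
$$
For a standard normal variable $Y$,
$$
p=\mathbb E\,\Phi(h)=\mathbb E\,b(Y)\le b(0)e^{\lambda^2/2}.
$$
Thus $b(0)\ge p-p\lambda^2/2\ge p-128V^2/p$.

Finally, $\Phi(-4\kappa)\le1/2-\kappa$. The last set in the statement therefore has measure at most $b(-4\kappa)-b(0)\le e^{4\kappa}-1\le8\kappa$. $\square$

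We now combine the four steps. A set with $p\le\varepsilon$ is approximated by the empty set, so we assume $p>\varepsilon$.

**Theorem 3.7.** Let $0<\varepsilon<\min\{p,1/2\}$. Put $\Gamma=\max\{1,\Gamma(K)\}$ and $J=I+\log(1/p)$. Then $\Gamma^2\le6J$, and the following hold.

(a) There is a network $g$ with at most $(I/\varepsilon)^{C\Gamma^2/\varepsilon^2}$ neurons such that $\|g-1_K\|^2\le\varepsilon$.

(b) There is a network $g$ with at most $(I/\varepsilon)^{CJ\log(1/\varepsilon)/(p\varepsilon)}$ neurons such that $\gamma(\{g\ge0\}\triangle K)\le\varepsilon$.

*Proof.* The bound $\Gamma^2\le6J$ follows from Lemma 3.1(a).

(a) Put $D=\lceil16\Gamma^2/\varepsilon^2\rceil$. As in Klivans et al. (2008), Theorem 2.1(5) gives
$$
\sum_{j>D}\|\Pi_j1_K\|^2\le\frac{\mathbb E[1_KP_{1/D}1_{K^c}]}{1-1/e}\le\frac\Gamma{\sqrt D}\le\frac\varepsilon4 .
$$
Apply Lemma 3.5 with $\theta_j=1$ and $\delta=\varepsilon/4$. The total distance is at most $\sqrt\varepsilon/2+\varepsilon/2\le\sqrt\varepsilon$. The size bound holds because $DI/\delta\le(I/\varepsilon)^C$.

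(b) Put $c_0=1/2000$, $t=c_0\varepsilon p/J$, $\eta=e^t-1\le2t$ and $\xi=\eta m$. Since $\varepsilon<p$, Lemma 3.6 applies, and it gives $\gamma(S)\ge p-768c_0\varepsilon$. Lemma 3.1(b) gives $\gamma(K_{1+\eta})\le p+4c_0\varepsilon$. By (2), $|\xi|\le3c_0\varepsilon$, and translation by $\xi$ changes the measure of any set by at most $|\xi|$.

Both $K$ and $S-\xi$ are contained in $e^tK-\xi=K_{1+\eta}$. Therefore
$$
\gamma\big((S-\xi)\triangle K\big)\le2\gamma(K_{1+\eta})-p-\gamma(S-\xi)\le779c_0\varepsilon .
$$

Now put $\kappa=\varepsilon/64$, $\delta=\kappa\sqrt\varepsilon/24$ and $D=\lceil t^{-1}\log(1/\delta)\rceil$. The part of $u=P_t1_K$ above degree $D$ has norm at most $\delta$. Lemma 3.5 with $\theta_j=e^{-tj}$ gives a network $g_0$ with $\|g_0-u\|\le3\delta$.

Let $S'=\{g_0\ge(1-\kappa)/2\}$. At a point of $S'\triangle S$, either $|g_0-u|>\kappa/2$ or $1/2-\kappa\le u<1/2$. Hence
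$$
\gamma(S'\triangle S)\le36\delta^2/\kappa^2+8\kappa\le\varepsilon/4 .
$$
The network $g(x)=g_0(x+\xi)-(1-\kappa)/2$ has classifier $S'-\xi$. Its error is at most $\varepsilon/4+|\xi|+779c_0\varepsilon\le\varepsilon$. The size bound holds because $D\le CJ\log(1/\varepsilon)/(p\varepsilon)$ and $DI/\delta\le(I/\varepsilon)^C$. $\square$

The polynomial approximation of Klivans et al. (2008) has $n^{O(\Gamma^2/\varepsilon^2)}$ terms. Part (a) keeps this exponent and replaces the dimension in the base by $I/\varepsilon$.

### 3.1 Strong learning

Let $\mathcal K(n,I)$ be the class of convex sets in $\mathbb R^n$ with influence at most $I$ and measure at least $1/4$. In the agnostic setting $x$ is Gaussian, its label has an arbitrary conditional distribution, and the error of a set is its probability of mislabeling an example.

**Theorem 3.8.** Let $I\ge1$ and $0<\varepsilon<1/2$. There is a learner that uses
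$$
n\cdot\exp\Big(C\,\frac I\varepsilon\,\log\frac1\varepsilon\,\log\frac I\varepsilon\Big)
$$
examples and whose expected error, in the agnostic setting, exceeds that of the best set in $\mathcal K(n,I)$ by at most $\varepsilon$. Without the restriction on the measure, the same guarantee holds with $n\,(I/\varepsilon)^{C(I+\log(1/\varepsilon))/\varepsilon^2}$ examples.

*Proof.* Let $M$ be the number of neurons in Theorem 3.7(b) for error $\varepsilon/2$ and $p\ge1/4$. The learner minimizes the empirical error over the classifiers of networks with $M$ neurons. Every set in $\mathcal K(n,I)$ is within $\varepsilon/2$ of one of them. By Theorem 2.2(2) and uniform convergence, $CnM\log(2M)/\varepsilon^2$ examples make the expected excess error within this class at most $\varepsilon/2$.

For the second claim, use Theorem 3.7(a) with $\varepsilon/8$, together with $\gamma(\{g\ge1/2\}\triangle K)\le4\|g-1_K\|^2$. Sets of measure at most $\varepsilon/8$ are approximated by the empty set. $\square$

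### 3.2 Weak learning

We now consider arbitrary convex sets. Let $B$ be the centered ball of measure $1/2$, and put $\tau=1+n^{-1/2}$.

**Lemma 3.9.** Let $K$ be convex with $0\in K$ and $p=\gamma(K)\ge1/4$. Put $\Delta=\gamma(\tau K)-p$. Then $B$ has advantage at least $\Delta/1000$ for $K$.

*Proof.* Let $\alpha(r)$ be the fraction of the sphere of radius $r$ that lies in $K$. It is nonincreasing because $0\in K$. Let $r_0$ be the radius of $B$, and put $f(x)=\alpha(|x|)-\alpha(r_0)$. The advantage of $B$ is
$$
A=\mathbb E[1_K(2\cdot1_B-1)]=\mathbb E|f| .
$$
For $\theta\ge1$ let $e_\pm(\theta)=\mathbb Ef_\pm(x/\theta)$, where $f_\pm$ are the positive and negative parts of $f$. Then $\gamma(\theta K)=\alpha(r_0)+e_+(\theta)-e_-(\theta)$. The function $e_-$ is nonincreasing, and $e_+(1)+e_-(1)=A$. Consequently
$$
|\gamma(\theta K)-p-e_+(\theta)|\le A . \tag{5}
$$

Let $\psi_\theta(y)=\theta^n\varphi(\theta y)$ be the density of $x/\theta$, and fix $\theta=\sqrt{2\tau^2-1}$. Then $\psi_\tau^2=(\tau^2/\theta)^n\psi_1\psi_\theta$. Also $\tau^4/\theta^2=1+(\tau^2-1)^2/\theta^2\le1+9/n$, so $(\tau^2/\theta)^n\le100$. By Cauchy–Schwarz,
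$$
e_+(\tau)\le10\sqrt{e_+(1)\,e_+(\theta)}.
$$
Since $\theta\le2\tau-1$, log-concavity under dilation gives $\gamma(\theta K)\le(p+\Delta)^2/p\le p+5\Delta$. Applying (5) at $\tau$ and at $\theta$ yields
$$
\Delta-A\le10\sqrt{A(5\Delta+A)},
$$
which fails if $A<\Delta/1000$. $\square$

**Theorem 3.10.** For all sufficiently large $n$ and all $s\ge n^2$, there is a learner that uses $s$ examples and, for every convex $K\subset\mathbb R^n$, has expected advantage at least
$$
c\,\min\Big\{1,\ \frac{\log s}{\sqrt n\,\log\log s}\Big\}.
$$

*Proof.* Put $I_0=\min\{\sqrt n/8,\ c_1\log s/\log\log s\}$. Let $M\ge2$ be the number of neurons in Theorem 3.7(b) for influence $2I_0+1$, error $1/8$ and $p\ge1/4$. If $c_1$ is small and $n$ is large, then $M\le s^{1/8}$. Networks with $M$ neurons then have VC dimension at most $Cs^{3/4}$. With probability $1-e^{-cs}$, all their empirical errors are within $1/20$ of the true errors. We work on this event, since its complement has a negligible effect on the expectation.

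If some network has empirical error at most $3/10$, the learner outputs its classifier, which has advantage at least $3/20$. Otherwise it outputs $B$. In that case no network has true error at most $1/4$, and we draw three conclusions.

First, $p>1/4$, because the empty set is the classifier of a network. Second, $0\in K$. Otherwise $K$ lies in a halfspace through the origin, whose error is $1/2-p<1/4$.

Third, $\Delta=\gamma(\tau K)-p$ exceeds $I_0/\sqrt n$. Suppose it does not. By the mean value theorem, $\frac d{d\theta}\gamma(\theta K)\le I_0$ at some $\theta\in(1,\tau)$. By (1) and (2),
$$
I(\theta K)\le\mathbb E\big[1_{\theta K}(n-|x|^2)\big]+1=\theta\,\frac d{d\theta}\gamma(\theta K)+1\le2I_0+1 .
$$
So some network with $M$ neurons has error at most $1/8$ for $\theta K$. Since $\gamma(\theta K\setminus K)\le\Delta\le1/8$, its error for $K$ is at most $1/4$, a contradiction.

Lemma 3.9 now shows that $B$ has advantage at least $I_0/(1000\sqrt n)$. $\square$

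De and Servedio (2021) proved that, for large $n$ and every $s\ge n$, any learner making $s$ membership queries has expected advantage $O(\log s/\sqrt n)$ on some symmetric convex set. Theorem 3.10 is therefore optimal up to the factor $\log\log s$, and membership queries can improve on random examples by at most this factor.

## 4 Tightness and comparisons

In this section we show that the exponent in Theorem 3.8 is nearly optimal, specialize Theorem 3.7 to two standard classes, and compare with earlier bounds.

**Lower bound:** We use random slabs, following Nazarov (2003) and Klivans et al. (2008).

**Theorem 4.1.** Let $0<\varepsilon\le1/300$, $I\ge1$ and $n\ge(I/\varepsilon)^2$. A learner with expected error at most $\varepsilon$ on every set in $\mathcal K(n,I)$ needs more than $\frac12e^{I/(30\varepsilon)}$ examples, even with noiseless labels.

*Proof.* Put $L=I/(30\varepsilon)$ and $q=e^{-L}$, so that $q\le\varepsilon$. Let $N=\lceil9\varepsilon/q\rceil$, so that $9\varepsilon\le Nq\le10\varepsilon$. Define $r$ by $2\Phi(-r)=q$. Then $r^2\le2L$.

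For unit vectors $w_1,\dots,w_N$ let $E_j=\{|\langle w_j,x\rangle|>r\}$. For $Q\subset\{1,\dots,N\}$ let $K^Q$ be the complement of $\bigcup_{j\in Q}E_j$. This set is symmetric and convex, and its measure is at least $1-10\varepsilon$. By (1) and the bound on the Mills ratio,
$$
I(K^Q)\le2Nr\varphi_1(r)\le Nq(r^2+1)\le10\varepsilon(2L+1)\le I .
$$

Choose the $w_j$ independently and uniformly. For $i\ne j$ put $\omega=|\langle w_i,w_j\rangle|$. Hypercontractivity (Nelson, 1973) gives
$$
\gamma(E_i\cap E_j)\le q^{2/(1+\omega)}\le q^2e^{2L\omega}.
$$
Also $\mathbb Ee^{2L\omega}\le2e^{2L^2/n}\le15$. We may therefore fix directions for which the sets $E_j'=E_j\setminus\bigcup_{i\ne j}E_i$ have total measure at least $Nq-15(Nq)^2\ge Nq/2$.

Let $Q$ be uniformly random, and suppose that $s\le1/(2q)$. For each $j$, with probability at least $1/2$ no example falls in $E_j$. On that event, the common label of the points of $E_j'$ is uniform and independent of the examples. The expected error is thus at least $Nq/8>\varepsilon$. $\square$

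A linear dependence on $n$ is also necessary, since $\mathcal K(n,1)$ contains all halfspaces through the origin (Long, 1995). Taking $n=\lceil(I/\varepsilon)^2\rceil$ and comparing with the proof of Theorem 3.8 shows that Theorem 3.7(b) requires $\exp(\Omega(I/\varepsilon))$ neurons for some sets, once $I/\varepsilon$ is large.

**Two standard classes:** A convex set has geometric width at most $r$ if it is an intersection, possibly infinite, of halfspaces whose boundaries lie within distance $r$ of the origin (De et al., 2026).

**Corollary 4.2.** Fix $\varepsilon\in(0,1/2)$. There is a network $g$ with $\|g-1_K\|^2\le\varepsilon$ that has $2^{O(r^2\log r)}$ neurons if $K$ has geometric width at most $r\ge2$, and $k^{O(\log\log k)}$ neurons if $K$ is an intersection of $k\ge3$ halfspaces. The implied constants depend only on $\varepsilon$.

*Proof.* We may assume that $\varepsilon<p<1$. In the first case, $\langle x,\nu\rangle\le r$ almost everywhere on $\partial K$. In the second case put $r=1+\sqrt{2\log k}$. The facets on which $\langle x,\nu\rangle>r$ contribute at most $kr\varphi_1(r)\le r$ to $\int_{\partial K}\langle x,\nu\rangle\varphi$.

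In both cases (1) gives $I(K)\le(r+|m|)\Gamma(K)+r$. By (2) and Lemma 3.1(a), $I(K)\le C(r^2+\log(1/\varepsilon))$. Apply Theorem 3.7(a). $\square$

**Comparison with earlier bounds:** Table 1 summarizes the results at a small fixed accuracy. The first two columns of bounds show what the earlier approximation theorems give when they replace Theorem 3.7 in our arguments.

| | Polynomials (Klivans et al.) | Polytopes (Nadimpalli) | This work | Limit |
|---|---|---|---|---|
| Examples, influence $I$ | $n^{O(I)}$ | $n\,2^{O(I^2)}$ | $n\,2^{O(I\log I)}$ | $2^{\Omega(I)}$ |
| Examples, geometric width $r$ | $n^{O(r^2)}$ | $n\,2^{O(r^4)}$ | $n\,2^{O(r^2\log r)}$ | $2^{\Omega(r^2)}$ |
| Advantage from $s$ examples | $\frac{\log s}{\sqrt n\log n}$ | $\frac{\sqrt{\log s}}{\sqrt n}$ | $\frac{\log s}{\sqrt n\log\log s}$ | $\frac{\log s}{\sqrt n}$ |

*Table 1: The lower bounds on examples hold in sufficiently high dimension. Advantages are given up to constant factors, for $n^2\le s\le2^{\sqrt n}$.*

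## 5 Related work

Klivans et al. (2008) introduced Gaussian surface area as a complexity measure for learning, and Pesenti et al. (2026) improved the dependence on the error in the agnostic setting. These algorithms work in the space of all low-degree polynomials, so the exponent of $n$ grows with the complexity of the set. Vempala (2010) and Diakonikolas et al. (2024) avoid this dependence when the set is defined in a low-dimensional subspace, the latter using queries. In contrast, our sets may depend on all $n$ directions, and the number of examples is linear in $n$.

De et al. (2022) developed convex influence as an analogue of the influence of monotone Boolean functions. De et al. (2024) used it to prove lower bounds on approximation by polytopes, and showed that polytopes with $k$ facets have influence $O(\log k)$. De et al. (2026) proved a dimension-free sparsification theorem for suprema of Gaussian processes. Nadimpalli (2026) obtained the optimal number of terms, $\exp(O(1/\rho^2))$ at relative accuracy $\rho$. We use his theorem with $\rho$ of order $1/I$, but only to bound the weights of a soft-max. The final network is much smaller than the polytope that the theorem provides.

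On the Boolean cube, Mansour (1995) approximated DNF formulas with $k$ terms by $k^{O(\log\log k)}$ characters, and Kelman et al. (2020) extended this type of bound to all functions of small influence. Their proofs use the switching lemma and hypercontractive estimates on Fourier coefficients, respectively. Ours uses the derivatives of a soft-max. Bounds on such derivatives that do not depend on the number of terms are familiar from Gaussian comparison arguments (Chatterjee, 2005; Chernozhukov et al., 2013), and the expansion in Lemma 3.4 is the replica expansion of spin glass theory. Smoothing a set and taking its median level set is the scheme of Merriman et al. (1992).

The idea of predicting with a fixed hypothesis when the influence is large, and exploiting structure when it is small, comes from weak learning of monotone functions (Blum et al., 1998; O'Donnell and Wimmer, 2009). De and Servedio (2021) brought weak learning to convex sets. The algorithms in these works use polynomially many examples, whereas Theorem 3.10 covers every sample size from $n^2$ on.

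## 6 Discussion and future work

We showed that total influence determines the sample complexity of convex sets in Gaussian space, up to logarithmic factors in the exponent. This also determines the optimal advantage of weak learning, up to a factor $\log\log s$.

We did not remove these factors. At fixed accuracy and $I$ of order $\sqrt n$, our bound is $n^{O(\sqrt n)}$, so the gap to $2^{\Omega(\sqrt n)}$ for the class of all convex sets remains. A bound of $2^{O(I)}$ neurons in Theorem 3.7 would close that gap and make Theorem 3.10 tight. It would be a Gaussian analogue of Mansour's conjecture. The optimal dependence on $\varepsilon$ for sets of very small measure also remains open.

Our learners minimize the empirical error over networks, which takes far more time than reading the sample. It would be interesting to match the sample bounds in running time, possibly with membership queries.
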